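\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Rall}{R^{\mathrm{all}}}
\newcommand{\Rfcfs}{R^{\mathrm{fcfs}}}
\newcommand{\Ranon}{R^{\mathrm{anon}}}
\newcommand{\Vstat}{V^{\mathrm{stat}}}
\newcommand{\Vhist}{V^{\mathrm{hist}}}

\title{How Much Can Task History Add to AI Review\\ Before Human Approval?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:}
Lin and Zhang (2026) derive a staffing map for a workflow in which coding agents draft changes, an optional AI reviewer screens them, and a maintainer must approve them. All tasks of a category have the same chance of success in their model, so a rejection says nothing about the next attempt. We give each task its own hidden success probability and ask how much a policy can gain from the task's record.

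\noindent\textbf{Methodology/results:}
We keep their other primitives, including reviewer errors that depend only on the category and the quality of the change. We assume an informative reviewer and measure throughput in the fluid limit. Call a policy \emph{anonymous} if, like their Quota Tracking, it serves each category first-come-first-served and routes a change without regard to its task. If first attempts are defective with probability at most $\alpha$, history improves on the best anonymous policy by a factor of at most $1+\sqrt\alpha$, for all difficulty distributions, capacities, and numbers of categories. A matching lower bound against all anonymous policies shows that this factor is exact for every $\alpha\in(0,1)$. A stationary plan that solves the original planning program at the defect rates it generates itself earns at least half of the optimum. One half is exact with two categories, for every $\alpha$. If false acceptance may depend on the task, the original planning bound can be exceeded by a factor that is unbounded as $\alpha\to1$.

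\noindent\textbf{Managerial implications:}
A queue shared by new and rejected tasks fills up with the tasks least likely to succeed. In the worst case, a 1\% share of unsolvable tasks costs every anonymous policy 9\% of the attainable throughput. Moving review quotas cannot recover this loss, while limiting retries can.
\end{abstract}

\section{Introduction}

When a generated pull request is rejected, its issue goes back to a coding agent. Lin and Zhang (2026) study this loop as a network with three pools: generation, AI review, and human approval. A linear program in the defect rate, the two reviewer error rates, and the capacities gives their \emph{staffing map}. Their Quota Tracking policy attains the value of that program in the fluid limit. It never looks at an individual task, and it has no reason to, because attempts within a category are independent. They note that independence is a simplification.

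Repeated runs show how strong a simplification it is. For one agent on SWE-bench Verified, Bjarnason et al.\ (2026) report that one attempt resolves 34.4\% of the issues and five attempts resolve 52.9\%. With a common success probability, five attempts would resolve 87.9\%. Difficulty therefore belongs in part to the task. Easy tasks leave the loop early and hard ones stay, so the defect rate seen in operation depends on the operating policy.

This raises three questions. First, how much can a policy gain by using each task's record of rejections? Second, could better quotas, idling, or time-varying control recover that gain without singling out tasks? Third, what happens to an operator who keeps the staffing map and feeds it the defect rates observed in operation?

We answer each with a sharp constant, measuring throughput in the fluid limit. Attempts are independent given the task's hidden success probability. The reviewer is informative, and its errors depend only on the category and the quality of the change. Let $\alpha$ be the largest first-attempt defect probability among the categories.

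First, history is worth a factor of at most $1+\sqrt\alpha$ (Theorem~\ref{thm:upper}). The comparison is with \emph{anonymous} policies, which serve first-come-first-served (FCFS) within a category and route without regard to the task. The bound is uniform over difficulty distributions, capacities, service rates, rewards, and reviewer error rates. For one category it has a sharper form in two observable quantities.

Second, the factor cannot be lowered for any $\alpha$ (Theorem~\ref{thm:lower}). We construct one-category instances in which a policy with one attempt per task earns nearly $1-\alpha$, while every anonymous policy earns at most $1-\sqrt\alpha$. The planning bound is nearly attainable in these instances, yet no choice of quotas approaches it. A FCFS policy that does route on history still loses a factor approaching at least $1+\alpha/2$.

Third, a \emph{self-confirming} plan, one that solves the original program at the defect rates it generates, earns at least half of the optimum (Theorem~\ref{thm:self}). With one category it is the best stationary plan. With two categories the factor two is approached however small $\alpha$ is. We also show that the assumption on reviewer errors matters: when false acceptance depends on the task, review can have a large value even with abundant maintainers (Proposition~\ref{prop:triage}).

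\subsection{Literature Review}

\paragraph{AI screening under congestion.}
Our network, planning program, and order of limits are those of Lin and Zhang (2026). They also discuss revisions whose quality depends on who rejected the previous attempt. Persistent differences between tasks of one category are outside that extension. Lykouris and Weng (2024) study deferral to a congested human. Zhou et al.\ (2026) allocate shared experts to workflows with a hidden fault location, using a finite-horizon belief-state model.

\paragraph{Retries with unknown difficulty.}
Mixtures of per-task success probabilities are a standard model of repeated sampling. The closest work is Meir et al.\ (2026). For a fixed pool of tasks and one attempt budget, they show that the best reset rule moves on after every attempt, and they extend the comparison to noisy verifiers. Huang (2026) explains why static retries can raise the cost per completion, and Guo et al.\ (2026) study how many failures to allow. In a fixed pool, sending each failed task to the back of the queue is exactly the rule of Meir et al. The loss we find appears when arrivals and obsolescence mix the rounds.

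\paragraph{Fluid models and approximation bounds.}
We use the overload picture of Whitt (2006), in which all served work has waited equally long. Our fixed-delay policy borrows the delayed infinite-server idea of Liu and Whitt (2012). Bassamboo and Randhawa (2016) improve on FCFS when waiting reveals patience; here service reveals difficulty. Fixed points of estimation and optimization go back to Fudenberg and Levine (1993) and, in operations, Cooper et al.\ (2006). Our factor-two proof splits the optimum into a resource rent and a surplus, as is customary for prophet inequalities (Samuel-Cahn 1984) and in the spirit of Vetta (2002).

\paragraph{Positioning.}
The staffing map has three capacities and no hidden difficulty. The retry results above have hidden difficulty and no queueing network. To our knowledge, neither an upper nor a lower bound on the value of history was known when both are present. The combination needs more than a comparison of attempt counts. A screened attempt at a hard task uses less maintainer time than one at an easy task, so history helps with routing as well as with stopping.

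Section~\ref{sec:model} gives the model and Section~\ref{sec:plan} the planning programs. Section~\ref{sec:value} bounds the value of history, and Section~\ref{sec:self} treats recalibration. Section~\ref{sec:num} evaluates the bounds and Section~\ref{sec:end} concludes. The Appendix contains complete proofs.

\section{Problem Formulation}\label{sec:model}

\subsection{Workflow}

A task waits for generation. Each generated change is routed either to AI review or directly to a maintainer, and a change that passes review also goes to a maintainer. Each class (category) thus has four nodes: generation, review, direct approval, and post-review approval. The last two share the maintainer pool. A maintainer approves exactly the merge-ready changes. An approved class-$i$ task leaves and earns $r_i>0$. Any rejection puts the task at the back of the generation queue.

\subsection{Quality and Error Model}

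There are finitely many classes. The first assumption is our departure from Lin and Zhang (2026), and the second is their error model.

\begin{assumption}[Hidden difficulty]\label{ass:hidden}
Each class-$i$ task independently draws an unobserved $M\in[0,1]$ from a distribution $F_i$ with mean $m_i=1-\alpha_i\in(0,1)$. Given $M$, its attempts are independently merge-ready with probability $M$.
\end{assumption}

\begin{assumption}[Informative review]\label{ass:review}
Independently of all else, the reviewer rejects a merge-ready class-$i$ change with probability $\beta_i^{(I)}$ and passes a defective one with probability $\beta_i^{(II)}$, where $\beta_i^{(I)}+\beta_i^{(II)}<1$.
\end{assumption}

The original model has each $F_i$ concentrated at $m_i$. All distributions with that mean give the same confusion probabilities on a benchmark with one attempt per task.

Put $t_i=1-\beta_i^{(I)}$ and $\ell_i=\beta_i^{(II)}/t_i\in[0,1)$. A review can be represented in two steps. With probability $1-t_i$ it is \emph{void} and rejects the change whatever its quality. Otherwise it is \emph{decisive}: it passes a merge-ready change surely and a defective one with probability $\ell_i$. We also call every direct attempt decisive. A decisive attempt that is merge-ready with probability $p$ earns $r_ip$ on average. Including the void attempts that accompany it, its expected use of generation, review, and maintainer time on the two routes is
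\begin{equation}\label{eq:b}
b_i^D=\Big(\frac1{\mu_{g,i}},\,0,\,\frac1{\mu_{h,i}}\Big),\qquad
b_i^S(p)=\Big(\frac1{\mu_{g,i}t_i},\,\frac1{\mu_{r,i}t_i},\,
\frac{\ell_i+(1-\ell_i)p}{\mu_{h,i}}\Big),
\end{equation}
where $\mu_{g,i},\mu_{r,i},\mu_{h,i}$ are the service rates.

\subsection{Stochastic Model and Control Problem}

The $n$th system starts empty. It has Poisson arrivals of rate $n\lambda_i$ and pools of sizes $\lfloor nn_g\rfloor$, $\lfloor nn_r\rfloor$, $\lfloor nn_h\rfloor$. Write $\mathbf n=(n_g,n_r,n_h)$. Service times are exponential. A waiting task becomes obsolete at a rate that depends on its class and node, equal to $\theta_i$ at generation. All rates and capacities are positive. The clocks are independent of each other and of difficulty and quality.

A policy chooses routes and starts services, without preemption. It may idle, randomize, use a clock, and know the $F_i$. It observes all past events, including task identities and verdicts, but not $M$ or the latent quality of a change. A policy is \emph{FCFS} if at each node it admits the tasks of a class in their order of entry. It is \emph{anonymous} if, in addition, a class-$i$ generation completion at time $\tau$ is sent to review with a predictable probability $\phi_i(\tau)$ that does not depend on which task completes. Quota Tracking is anonymous, whatever its targets. So is any FCFS policy whose routing reacts only to queue lengths, time, or past verdicts of the class.

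With $C_i^n(T)$ the number of approvals by time $T$, the throughput of a policy sequence is
\[
\liminf_{T\to\infty}\ \liminf_{n\to\infty}\ \frac1{nT}\,\E\sum_i r_iC_i^n(T).
\]
Let $\Ranon\le\Rfcfs\le\Rall$ be its suprema over anonymous, FCFS, and all policy sequences. Assumptions~\ref{ass:hidden} and~\ref{ass:review} are in force everywhere except in Proposition~\ref{prop:triage}.

\section{Steady-State Capacity Allocation}\label{sec:plan}

\paragraph{The original program.}
Let $d_i,s_i\ge0$ be the numbers of decisive direct and screened attempts per arrival, and let $u_i=d_i+s_i$. For a vector $p$ of merge-ready rates, define
\begin{equation}\label{eq:lp}
V(p)=\max\Big\{\sum_i r_i\lambda_ip_iu_i:\
\sum_i\lambda_i\big(d_ib_i^D+s_ib_i^S(p_i)\big)\le\mathbf n,\ \ p_iu_i\le1\Big\}.
\end{equation}
In the approved flows $\lambda_im_id_i$ and $\lambda_im_is_i$, the program $V(m)$ is the planning program of Lin and Zhang (2026).

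\paragraph{Stationary plans.}
Suppose that a task survives each wait for generation with a fixed probability and is routed by a fixed coin. A task of difficulty $M$ then makes $1/(z+M)$ decisive attempts on average, for some $z$ common to its class (Appendix~\ref{app:sandwich}). Accordingly, set
\begin{equation}\label{eq:psi}
u=\E\frac1{z+M},\qquad \Psi_i(u)=\E\frac M{z+M}=1-zu,\qquad
\hat m_i(u)=\frac{\Psi_i(u)}u,\qquad M\sim F_i.
\end{equation}
As $z$ falls from $\infty$ to $0$, $u$ rises continuously from $0$ to $\bar u_i=\E[1/M]\in(0,\infty]$. The approved share $\Psi_i$ is continuous and strictly increasing, and $\Psi_i(\bar u_i)=1$ if $\bar u_i$ is finite. The function $\hat m_i$, with $\hat m_i(0)=m_i$, is the merge-ready rate \emph{observed in operation}. It is continuous and positive. It is also nonincreasing, because lowering $z$ multiplies the weights $1/(z+M)$ by a decreasing function of $M$.

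A \emph{stationary plan} is a pair $(d,s)\ge0$ with $u_i\le\bar u_i$ and
\begin{equation}\label{eq:stat}
\sum_i\lambda_i\big(d_ib_i^D+s_ib_i^S(\hat m_i(u_i))\big)\le\mathbf n.
\end{equation}
Its value is $\sum_ir_i\lambda_i\Psi_i(u_i)$. The maximum value $\Vstat$ is attained, by compactness.

\paragraph{A relaxation that uses history.}
For $k\ge0$ put
\[
c_{ik}=\E(1-M)^k,\qquad p_{ik}=\E[M(1-M)^k]/c_{ik}.
\]
These are the probability of $k$ decisive failures in a row and the chance of success on the next decisive attempt. Let $\Vhist$ be the supremum of $\sum_{i,k}r_i\lambda_ip_{ik}(d_{ik}+s_{ik})$ over $d_{ik},s_{ik}\ge0$ with
\begin{equation}\label{eq:hist}
d_{ik}+s_{ik}\le c_{ik},\qquad
\sum_{i,k}\lambda_i\big(d_{ik}b_i^D+s_{ik}b_i^S(p_{ik})\big)\le\mathbf n.
\end{equation}

\begin{lemma}[Planning bounds]\label{lem:sandwich}
Anonymous policies come arbitrarily close to the value of every stationary plan, and
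\[
\Vstat\le\Ranon\le\Rall\le\Vhist\le V(m).
\]
If every $F_i$ is a point mass, all five values are equal.
\end{lemma}

History is therefore worth nothing in the original model. With hidden difficulty, $V(m)$ remains an upper bound, and the question is how far apart the other values can be.

\section{The Value of Task History}\label{sec:value}

\subsection{How Much History Can Add}

\begin{theorem}[Upper bound]\label{thm:upper}
With $\alpha=\max_i\alpha_i$,
\[
\Rall\le(1+\sqrt\alpha)\,\Vstat\le(1+\sqrt\alpha)\,\Ranon .
\]
For one class, let $e=1-\Psi(u)$ be the share of tasks lost to obsolescence and $a=1-\hat m(u)$ the observed defect rate, both at an optimal stationary plan. Then
\begin{equation}\label{eq:cert}
\frac{\Rall}{\Vstat}\le1+\frac{2ea}{e+a}\le1+\sqrt{ea}\le1+\sqrt\alpha .
\end{equation}
\end{theorem}

The first bound in \eqref{eq:cert} can be evaluated without knowing $F$. The relative gain from any use of history is at most the harmonic mean of two operating statistics. It is small when few tasks go obsolete, and also when few attempts are defective.

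The proof rests on the identity
\[
M=\frac{M^2}{z+M}+\frac{zM}{z+M}.
\]
Summed over all the attempts a policy could make, the first term contributes at most the stationary plan's reward. The second term is increasing and concave in $M$, so a failure can only lower its conditional mean. This lets us charge it to the capacity an attempt uses, even when a history-dependent policy saves maintainer time by screening its weakest attempts.

\subsection{A Matching Lower Bound}

Call a class \emph{all-or-nothing} if $\Prob(M=0)=\alpha$ and $\Prob(M=1)=1-\alpha$.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider one all-or-nothing class with $\alpha\in(0,1)$, $r=\lambda=1$, and $\mu_rn_r+\mu_hn_h\le1$. The obsolescence rates and the informative reviewer are arbitrary.
\begin{enumerate}
\item For every generation capacity, $\Ranon\le1-\sqrt\alpha$.
\item If $\mu_gn_g\le1$, then $\Rfcfs\le(1-\alpha)/(1+\alpha/2)+\mu_rn_r$.
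\item If $(\mu_gn_g,\mu_rn_r,\mu_hn_h)=(1,\varepsilon,1-\varepsilon)$, then $(1-\varepsilon)(1-\alpha)\le\Rall\le V(m)\le1-\alpha$.
\end{enumerate}
Consequently, the supremum of $\Rall/\Ranon$ over instances with $\max_i\alpha_i=\alpha$ is exactly $1+\sqrt\alpha$.
\end{theorem}

The square root comes from a fixed point. Suppose that unsolvable tasks return at rate $\gamma$. They then make up a share $(\alpha+\gamma)/(1+\gamma)$ of the entries to the generation queue. FCFS service, obsolescence, and anonymous routing all preserve that share. With unit inspection capacity, the share is also the return rate, so $\gamma^2=\alpha$. The proof turns this calculation into a barrier that no anonymous policy can cross. It assumes neither stationarity nor convergence.

The instances of Part~3 satisfy the overload condition $\lambda\ge\mu_g(1-\alpha)n_g$ of Lin and Zhang (2026). They show that the asymptotic optimality of Quota Tracking does not extend to hidden difficulty under any choice of targets. Scarce review is not what drives the loss. Take instead $\mu_gn_g=1$, $\mu_rn_r=1/(1+q)$, and $\mu_hn_h=q/(1+q)$, where $q$ is the probability that a first attempt passes review. One screened attempt per admitted task gives $\Rall/\Ranon\ge(1+\sqrt\alpha)\,t/(1+q)$. This tends to two as $\alpha\to1$ and the reviewer errors vanish.

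\subsection{When Reviewer Errors Depend on the Task}

Under Assumption~\ref{ass:review}, no rejection is ever good news about a task. If the reviewer tends to pass near misses on solvable tasks, a false acceptance is good news, and review gains a second use.

\begin{proposition}[Review as triage]\label{prop:triage}
Let the false-acceptance probability depend on $M$. For all $\alpha,t\in(0,1)$ there is a one-class instance with first-attempt defect probability $\alpha$, false-rejection probability $1-t$, and a reviewer that is informative on first attempts, with the following properties. Maintainers can inspect all generated work directly. Every policy that never uses review earns at most $V(m)$, computed from the first-attempt error rates. Nevertheless,
\[
\Rall\ge\frac{t}{2\sqrt{1-\alpha}}\,V(m).
\]
\end{proposition}

Thus, for large $\alpha$, first-attempt confusion counts alone justify neither the planning bound nor the advice to bypass review when maintainers are abundant.

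\section{Recalibrating the Staffing Map}\label{sec:self}

Under a stationary plan, the confusion probabilities seen in operation are those of the original model with $m_i$ replaced by $\hat m_i(u_i)$. Call the plan \emph{self-confirming} if it solves \eqref{eq:lp} with $p_i=\hat m_i(u_i)$. An operator who re-estimates the defect rates and re-solves the program finds no reason to change such a plan.

\subsection{Single Class: The Four Phases Survive}

Let $x=\lambda(d+s/t)/\mu_g$ be the generation capacity in use, let $v=\lambda s/(t\mu_g)$ be the part whose output is reviewed, and put $J=\mu_rn_r/\mu_g$.

\begin{proposition}[Single class]\label{prop:single}
For one class, every self-confirming plan has value $\Vstat$. Suppose also that $\lambda\ge\mu_gmn_g$, $\beta^{(I)}>0$, and $J<n_g$. Then the self-confirming plan is unique. As $n_h$ grows, $(x,v)$ traverses in order the polygonal path
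\begin{equation}\label{eq:path}
(0,0)\to(J,J)\to(n_g,J)\to(n_g,0),
\end{equation}
and it stays at the last point for $n_h\ge\mu_gn_g/\mu_h$.
\end{proposition}

The three segments and the endpoint are the full-review, saturation, throttling, and bypass phases of Lin and Zhang (2026). Hidden difficulty can move the first two staffing thresholds, which are the maintainer loads in \eqref{eq:stat} at the two middle corners. It leaves the order of the phases and the bypass threshold unchanged.

\subsection{Multiple Classes: Exactly One Half}

\begin{theorem}[Self-confirming plans]\label{thm:self}
A self-confirming plan exists, and every such plan has value at least $\Rall/2$. For all $\alpha,\varepsilon\in(0,1)$ there is a two-class instance with $\alpha_1=\alpha_2=\alpha$ whose unique self-confirming plan has value at most $\Vstat/(2-\varepsilon)$.
\end{theorem}

The guarantee compares an operator who uses the wrong model with one who knows every $F_i$ and uses every task's record. Two losses separate them. The first operator ignores history, and also compares classes by average yield when marginal yield is what matters. Each loss alone can approach a factor of two, by Theorem~\ref{thm:lower} and by the example above. Together they never exceed two.

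\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the bounds at $\alpha=0.01$ and at the three defect rates calibrated by Lin and Zhang (2026). The entries are worst cases compatible with those rates. They are not estimates of the loss on SWE-bench, which would need the distribution $F$ and the installed capacities.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
First-attempt defect rate $\alpha$ & 0.010 & 0.278 & 0.491 & 0.725\\
\hline
Attainable throughput $1-\alpha$ & 0.990 & 0.722 & 0.509 & 0.275\\
Anonymous ceiling $1-\sqrt\alpha$ & 0.900 & 0.473 & 0.299 & 0.149\\
Worst-case ratio $1+\sqrt\alpha$ & 1.100 & 1.527 & 1.701 & 1.851\\
\hline
\end{tabular}
\caption{The instances of Theorem~\ref{thm:lower}, Part 3, as $\varepsilon\downarrow0$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:end}

When tasks differ in hidden difficulty and reviewer errors depend only on the class and quality of a change, history can raise fluid throughput by a factor approaching $1+\sqrt\alpha$, and by no more. The staffing map, evaluated at the defect rates it generates, keeps at least half of the optimum. It cannot remove the loss caused by queueing rejected tasks together with new ones.

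Two questions remain open. For FCFS policies that route on history, we locate the worst-case ratio only between $1+\alpha/2$ and $1+\sqrt\alpha$. Also, Theorem~\ref{thm:self} concerns fixed points of recalibration, and we have not shown that repeated re-estimation converges to one.

\appendix

\section{Proof of Lemma~\ref{lem:sandwich}}\label{app:sandwich}

We use Chebyshev's association inequality throughout: reweighting the law of $M$ by a nonincreasing function cannot raise the mean of a nondecreasing function of $M$. In particular, $p_{ik}\le m_i$ and $\hat m_i\le m_i$. We drop the class index when one class is under discussion.

\paragraph{Task-by-task rules.}
Consider a rule that decides when to serve a task and how to route it from that task's own record and coins. Suppose that, with infinitely many servers, its expected load on each pool is strictly below capacity. Run it in the finite system, letting a task wait its turn whenever a pool is full. We claim that its throughput is $\sum_ir_i\lambda_i\pi_i$, where $\pi_i$ is the approval probability with infinitely many servers.

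With infinitely many servers, task trajectories are independent marks of the arrival processes. Cumulative starts and completions at each pool, divided by $n$, converge by the law of large numbers. They are monotone and have continuous limits, so the convergence is uniform on $[0,T]$. The limiting occupancy at time $\tau$ is
\[
\sum_i\lambda_i\int_0^\tau\Prob(\text{a class-$i$ task is in service in the pool at age }w)\,dw,
\]
which is at most the expected load. With probability tending to one, no pool fills and the two systems coincide on $[0,T]$. Approvals are bounded by arrivals, so expectations converge too. Letting $T\to\infty$ proves the claim.

\paragraph{Implementing a stationary plan.}
Multiply the plan by a constant $c\in(0,1)$. The generation and review loads are multiplied by $c$. The inspections per arrival of a class with $u>0$ become
\begin{equation}\label{eq:scale}
c(d+\ell s)+(1-\ell)(s/u)\Psi(cu),
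\end{equation}
which is strictly increasing in $c$. So the scaled plan has slack in all three pools, and its value converges to that of the original as $c\uparrow1$. It is enough to implement the scaled plan, which we again call $(d,s)$.

Never serve a class with $u=0$. For any other class take $z$ from \eqref{eq:psi} and put
\[
\phi=\frac{s/t}{d+s/t},\qquad \delta=1-\phi+\phi t,\qquad \sigma=\frac1{1+\delta z}.
\]
Start each task once it has waited $\theta^{-1}\log(1/\sigma)$ in the generation queue. Route to review with probability $\phi$, and serve downstream work at once. This policy is anonymous. With infinitely many servers, a task survives each wait with probability $\sigma$ and each attempt is decisive with probability $\delta$. Given $M$, the expected number of decisive attempts is
\[
\frac{\delta\sigma}{1-\sigma(1-\delta M)}=\frac1{z+M},
\]
and a share $(1-\phi)/\delta=d/u$ of them is direct. Hence the loads are those in \eqref{eq:stat} and the approval probability is $\Psi(u)$. The claim above applies.

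\paragraph{The bound $\Rall\le\Vhist$.}
Fix $n$, $T$, and a policy. Enlarge the observed history by revealing, when each review ends, whether it was decisive. The \emph{index} of a task is the number of its decisive attempts rejected so far.

Clocks, policy decisions, and void reviews contribute likelihood factors that do not involve the hidden variables. A rejected decisive attempt contributes a constant multiple of $1-M$, whoever rejected it. By Bayes' rule, tasks are independent given the enlarged history, and an unexamined change of index $k$ is merge-ready with probability $p_k$. Such a change passes a decisive review with probability $q_k=\ell+(1-\ell)p_k$. Having passed, it is merge-ready with probability $p_k/q_k$.

Let $d_k$, $j_k$, and $h_k$ be the expected numbers of direct inspections, decisive reviews, and post-review inspections completed at index $k$ by time $T$, each divided by $n\lambda T$. Since $h_k\le q_kj_k$, we can write $h_k=q_ks_k$ with $0\le s_k\le j_k$. Expected approvals, on the same scale, are $\sum_kp_k(d_k+s_k)$.

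A task has at most one decisive attempt at each index, and it advances only if that attempt is defective. So $d_0+j_0\le1$ and $d_{k+1}+j_{k+1}\le(1-p_k)(d_k+j_k)$. As $c_{k+1}=(1-p_k)c_k$, this gives $d_k+s_k\le c_k$.

On the same scale, there are $\sum_kj_k/t$ reviews, at least $\sum_k(d_k+j_k/t)$ generation completions, and $\sum_k(d_k+q_ks_k)$ inspections. Expected completions equal the service rate times the expected busy time. Therefore \eqref{eq:hist} holds, and the expected reward is at most $nT\Vhist$.

\paragraph{The remaining claims.}
Given a point of \eqref{eq:hist}, set $d=\sum_kp_kd_k/m\le\sum_kd_k$ and $s=\sum_kp_ks_k/m\le\sum_ks_k$. The reward is unchanged, and no load in \eqref{eq:lp} at $p=m$ exceeds the corresponding load in \eqref{eq:hist}. Also $m(d+s)\le\sum_kc_kp_k\le1$. Thus $\Vhist\le V(m)$. For a point mass, $\hat m\equiv m$ and $\bar u=1/m$, so $\Vstat=V(m)$. \qed

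\section{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}[Charging attempts]\label{lem:key}
Fix a class and $z\in(0,\infty)$. Let $u$, $y=\Psi(u)$, and $\hat m=y/u$ be as in \eqref{eq:psi}, and put $e=1-y$ and $a=1-\hat m$. Let $0\le w_k\le c_k$ and $P=\sum_kp_kw_k$. Then:
\begin{enumerate}
\item $ea\le\alpha$;
\item $P\le y+\sum_kw_k\min\{p_k,\hat m\}$;
\item if $\sum_kw_k\min\{1,a+p_k\}\le u$, then $P\le y\,\big(1+2ea/(e+a)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e=zu$, we have $zy=e\hat m$. From $M/(z+M)\ge M/(z+1)$ we get
\begin{equation}\label{eq:m}
m\le(1+z)y=y+e\hat m=1-ea,
\end{equation}
which is Part~1.

Let $f(x)=zx/(z+x)$. It is increasing and concave, $f(x)\le x$, and $\E f(M)=zy=f(\hat m)$. Let $\E_k$ be expectation under the law proportional to $(1-M)^kF(dM)$. Jensen's inequality gives $\E_kf(M)\le f(p_k)$, and Chebyshev's gives $\E_kf(M)\le f(\hat m)$. Now $p_k=\E_kf(M)+\E_k[M^2/(z+M)]$, and summing a geometric series gives
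\[
\sum_kc_k\,\E_k\frac{M^2}{z+M}=\E\frac M{z+M}=y .
\]
The term $k=0$ of this sum equals $m-e\hat m\ge0$, and $c_0=1$. Hence
\begin{equation}\label{eq:split}
P\le y+\sum_kw_kf(\min\{p_k,\hat m\})-(1-w_0)(m-e\hat m).
\end{equation}
Part~2 follows. For Part~3, put $\kappa_k=\min\{1,a+p_k\}=a+\min\{p_k,\hat m\}$.

\emph{Case $u\le1$.} Here $y\le\hat m$, so $e\ge a$. Since $p_k\le m$ and $1-m\le a$, we have $p_k(1-m)\le ma$, and therefore $p_k\le m\kappa_k$. By \eqref{eq:m},
\[
P\le mu\le y(u+e)=y(1+ua)\le y(1+a)\le y\Big(1+\frac{2ea}{e+a}\Big).
\]

\emph{Case $u>1$.} Here $\hat m(u-1)=y-\hat m=a-e>0$. Put $\rho=e/\min\{1,a+e\}\le1$. For $\xi\in[0,1]$ we have $f(\hat m\xi)=e\hat m\xi/(e+y\xi)$ and
\begin{align*}
(e+y\xi)(a+\hat m\xi)&=\big(\xi+e(1-\xi)\big)\big(\xi+a(1-\xi)\big)\\
&\ge\xi\big(\xi+(a+e)(1-\xi)\big)\ge\xi\min\{1,a+e\}.
\end{align*}
So $f(\min\{p_k,\hat m\})\le\rho\hat m\kappa_k$. Use this in \eqref{eq:split} for $k\ge1$. For $k=0$ use the exact values $\kappa_0=1$ and $f(\hat m)=e\hat m$. The result is
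\begin{align*}
P-y&\le w_0e\hat m+\rho\hat m(u-w_0)-(1-w_0)(m-e\hat m)\\
&=e\hat m+\rho(a-e)-(1-w_0)(m-\rho\hat m)\\
&\le e\hat m+\rho(a-e)=ey+(\rho-e)(a-e).
\end{align*}
Finally, $\rho-e=e(1-a-e)^+/(a+e)\le ey/(a+e)$. Thus $P-y\le2eay/(a+e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a point of \eqref{eq:hist} and a class. Put $w_k=d_k+s_k$ and
\[
D=\sum_kd_k,\quad S=\sum_ks_k,\quad U=D+S,\quad P=\sum_kp_kw_k,\quad
H=D+\ell S+(1-\ell)\sum_kp_ks_k .
\]
Thus $H$ is the number of inspections per arrival, and $H\ge\ell U+(1-\ell)P$. Give the class any capacity vector at least as large as the one it uses at this point. Let $u$ be the largest total $d+s$ among its stationary plans within that vector, and define $y,\hat m,e,a$ at $u$. We show that
\begin{equation}\label{eq:goal}
P\le y\big(1+2ea/(e+a)\big).
\end{equation}

We may assume $P>0$, so $H>0$. For $u'\le\min\{U,\bar u\}$ consider the plan $s'=\min\{u',S\}$, $d'=u'-s'$. It has $d'\le D$ and $s'\le S$, so it respects generation and review capacity. Its inspections per arrival,
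\[
H(u')=u'-(1-\ell)s'\big(1-\hat m(u')\big),
\]
are continuous in $u'$ and vanish at $0$. Hence $u>0$. If $u=\bar u$, then $y=1\ge P$. Otherwise $z\in(0,\infty)$, and if $u\ge U$, Part~3 of Lemma~\ref{lem:key} gives \eqref{eq:goal}.

It remains to treat $u<\min\{U,\bar u\}$. By maximality, $H(u')>H$ for $u'$ slightly above $u$, so $H(u)\ge H$. If $u\le S$, this reads
\[
\ell u+(1-\ell)y\ge H\ge\ell U+(1-\ell)P,
\]
and $y\ge P$ follows. If $u>S$, it reads
\[
u\ge\sum_kd_k+\sum_ks_k\big[1-(1-\ell)(\hat m-p_k)\big]\ge\sum_kw_k\min\{1,a+p_k\},
\]
and Part~3 applies again. This proves \eqref{eq:goal}.

The inequality $ea\le\alpha$ holds by Part~1, and trivially at $u=0$ and $u=\bar u$. The harmonic mean is at most the geometric mean, so $P\le(1+\sqrt\alpha)y$. For one class, give it the whole vector $\mathbf n$ and use $\Rall\le\Vhist$ to get \eqref{eq:cert}. For several classes, give each exactly the capacity it uses. The resulting plans together form a stationary plan, so $\Vhist\le(1+\max_i\sqrt{\alpha_i})\Vstat$. Lemma~\ref{lem:sandwich} completes the proof.
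\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:triage}}

Fix $T$ and a policy sequence. Arrivals and service completions have total intensity $O(n)$. Hence every flow and population on $[0,T]$ is bounded by a Poisson variable of mean $O(n)$. Each arrival, completion, and obsolescence flow is within $o_P(n)$ of its compensator, uniformly on $[0,T]$. An inequality between such counts with error $o_P(n)$ holds in expectation with error $o(n)$.

Mark each entry to a queue with $0$ or $1$. Fix $K>0$ and random times $\zeta=\zeta^n\le T$. A flow with mark counts $(N_0,N_1)$ is \emph{balanced} if $N_0(I)\le KN_1(I)+o_P(n)$ uniformly over intervals $I\subset[0,\zeta]$. A population is \emph{balanced} if $X_0(\tau)\le KX_1(\tau)+o_P(n)$ uniformly over $\tau\le\zeta$.

We use one elementary fact. The inequality for a balanced flow persists, with the same error, if its events are weighted by any nondecreasing function of time with values in $[0,1]$. Indeed, by summation by parts, the weighted sum is a combination of sums over terminal subintervals, with nonnegative coefficients that add up to at most one.

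\begin{lemma}[FCFS nodes preserve balance]\label{lem:fcfs}
If the entries to a FCFS node are balanced, then so are its queue, its obsolescence flow, its admissions, and its population in service. The admission times may be chosen by any policy.
\end{lemma}

\begin{proof}
Let $\theta$ and $\mu$ be the rates at the node. Give the $l$th entry, made at time $v_l$, an expiry time $v_l+\eta_l$. Here $\eta_l$ is exponential with rate $\theta$ and independent of everything determined up to that entry. Put $G_w(v)=e^{-\theta(w-v)^+}$. For a block $B$ of consecutive entries, let $N_j(B,w)$ count the members with mark $j$ and expiry time after $w$. We claim that
\begin{equation}\label{eq:block}
N_j(B,w)=\sum_{l\in B\text{ with mark }j}G_w(v_l)+o_P(n),
\end{equation}
uniformly over blocks of entries made by $T$ and over $w\in[0,T]$. For fixed $w$, the partial sums of the centered indicators form a martingale in $l$ with bounded increments. Doob's inequality bounds the error by $O_P(\sqrt n)$ for all blocks at once. The left side is monotone in $w$ and the sum is $\theta|B|$-Lipschitz in $w$, so a finite grid of values of $w$ gives \eqref{eq:block}.

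The weight $G_w$ is nondecreasing. So, uniformly over $w$ and over blocks of entries made by $\zeta$,
\begin{equation}\label{eq:block2}
N_0(B,w)\le KN_1(B,w)+o_P(n).
\end{equation}
The queue at time $w$ consists of the unexpired members of one block, namely the entries made by $w$ that follow the last admitted one. So the queue is balanced. Obsolescence has intensity $\theta$ times the queue, so it is balanced too.

For an interval $(w,w']\subset[0,\zeta]$, let $B$ run from just after the last entry admitted by $w$ through the last entry admitted by $w'$. Every task admitted in the interval lies in $B$ and has expiry time after $w$. Under FCFS, every member of $B$ with expiry time after $w'$ is admitted in the interval. By \eqref{eq:block} and \eqref{eq:block2}, the admissions $A_j$ satisfy
\[
A_0(w,w']-KA_1(w,w']\le N_0(B,w)-KN_1(B,w')\le K\theta(w'-w)|B|+o_P(n).
\]
Divide any interval into $L$ equal parts. Their blocks are disjoint, so the total excess is at most $(K\theta T/L)\,O_P(n)+L\,o_P(n)$. Let $n\to\infty$ and then $L\to\infty$. Thus admissions are balanced.

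Finally, the population in service obeys $X_j(\tau)=A_j[0,\tau]-\mu\int_0^\tau X_j(v)\,dv+o_P(n)$. Solving this equation gives $X_j(\tau)=\int_{[0,\tau]}e^{-\mu(\tau-v)}dA_j(v)+o_P(n)$. The weight is nondecreasing in $v$, so this population is balanced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.} Mark each task by its value of $M$, and take compensators in the observed history enlarged by these marks. Fix $\gamma>\sqrt\alpha$ and put $K=(\alpha+\gamma)/(1-\alpha)$. Let $\Gamma(\tau)$ be the intensity with which mark-$0$ tasks return to generation, as a right-continuous function of the state. Let $\zeta$ be the first time at which $\Gamma>n\gamma$, or $T$ if there is no such time before $T$.

On any $I\subset[0,\zeta]$, the generation queue receives at most $n(\alpha+\gamma)|I|+o_P(n)$ entries of mark $0$. It receives at least $n(1-\alpha)|I|-o_P(n)$ entries of mark $1$. So its entries are balanced, and Lemma~\ref{lem:fcfs} applies at generation.

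Let $X_{g,j}$ and $X_{r,j}$ count mark-$j$ tasks in service at generation and at review. By anonymity, the mark-$j$ flows to review and to direct approval have intensities $\phi\mu_gX_{g,j}$ and $(1-\phi)\mu_gX_{g,j}$, with the same $\phi(\tau)$ for both marks. Both flows are balanced, so the lemma applies at these two nodes. The passes from review have intensities $\beta^{(II)}\mu_rX_{r,0}$ and $t\mu_rX_{r,1}$, where $\beta^{(II)}<t$. So the lemma also applies at the fourth node.

In a balanced population, $X_0\le\frac K{1+K}(X_0+X_1)+o_P(n)$. Returns come only from review and maintainer completions, and $\mu_rn_r+\mu_hn_h\le1$. Therefore
\[
\sup_{\tau\le\zeta}\Gamma(\tau)\le n\frac K{1+K}+o_P(n)=n\frac{\alpha+\gamma}{1+\gamma}+o_P(n).
\]
Because $\gamma^2>\alpha$, the last fraction is strictly less than $\gamma$. On $\{\zeta<T\}$, however, $\Gamma(\zeta)\ge n\gamma$. Hence $\Prob(\zeta<T)\to0$.

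A mark-$0$ task is never approved. So at time $T$ each one is obsolete, waiting, or in service, and these counts are balanced at every node. Adding them gives
\[
n\alpha T\le K\big(n(1-\alpha)T-C^n(T)\big)+o_P(n).
\]
Thus $\limsup_n\E C^n(T)/(nT)\le1-\alpha-\alpha/K$. As $\gamma\downarrow\sqrt\alpha$, we have $\alpha/K\to\sqrt\alpha-\alpha$, which proves Part~1.

\emph{Part 2.} Now mark entries to the generation queue with $1$ if they are new and $0$ if they are returns. Take $K=1$ and $\zeta=T$. Returns have intensity at most $n$, so entries are balanced under any routing. By Lemma~\ref{lem:fcfs}, the returns not admitted by $T$ number at most the new tasks not admitted by $T$, up to $o_P(n)$.

Let $N$ be the expected number of new tasks admitted by $T$. Let $N'\le N$ be the expected number whose first attempt has been inspected on the direct route. Given the observed history, each such inspection is a rejection with probability $\alpha$. So at least $\alpha N'$ returns are expected. Since $\mu_gn_g\le1$, expected admissions are at most $nT+nn_g$. Hence
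\[
N+\alpha N'-(nT-N)\le nT+nn_g+o(n),
\]
and $(2+\alpha)N'\le2nT+nn_g+o(n)$. A task rejected at a direct first inspection has $M=0$. So an approved task was either approved at such an inspection or reviewed on its first attempt. This gives $\E C^n(T)\le(1-\alpha)N'+n\mu_rn_rT$, and Part~2 follows.

\emph{Part 3.} Give each new task one direct attempt with a probability just below $1-\varepsilon$, and never serve any other entry. This is a task-by-task rule with slack in all pools, so Appendix~\ref{app:sandwich} gives $\Rall\ge(1-\varepsilon)(1-\alpha)$. The generation constraint gives $V(m)\le1-\alpha$.

The final statement follows from Parts~1 and~3 as $\varepsilon\downarrow0$, together with Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:triage}]
Put $\delta=\sqrt{1-\alpha}$. Let $M=\delta$ with probability $\delta$ and $M=0$ otherwise. The reviewer passes each change of a task with $M=\delta$ with probability $t$, whatever its quality. It rejects every change of a task with $M=0$. On first attempts, $\beta^{(I)}=1-t$ and $\beta^{(II)}=t\delta/(1+\delta)<t$, so it is informative.

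Set $r$, $\lambda$, and the service rates to one, and take $n_g=n_r=2$ and $n_h\ge2$. Then $V(m)\le2\delta^2$. A policy that never uses review is unaffected by the reviewer's behavior, so Lemma~\ref{lem:sandwich} bounds it by $V(m)$.

Now review every first attempt. If it fails review, never serve the task again. If it passes, inspect it and, if necessary, retry on the direct route until approval. Per arrival, this rule uses one review and on average $1+\delta t(1-\delta)/\delta<2$ attempts, each inspected at most once. By the task-by-task argument of Appendix~\ref{app:sandwich}, its throughput is $t\delta\ge tV(m)/(2\delta)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:self} and Proposition~\ref{prop:single}}

\begin{proof}[Proof of Theorem~\ref{thm:self}]
\emph{Existence.} The pairs $(d,s)\ge0$ that satisfy the generation constraint form a compact convex set. Map each pair to the set of optimal solutions of \eqref{eq:lp} at $p_i=\hat m_i(\min\{u_i,\bar u_i\})$. The feasible set of \eqref{eq:lp} varies continuously with $p$, because its coefficients are continuous and its right-hand sides are positive. By Berge's theorem the map is upper hemicontinuous, and its values are nonempty and convex. Kakutani's theorem gives a fixed point. If $u_i>\bar u_i$ there, then $p_i=1/\bar u_i$ and the constraint $p_iu_i\le1$ fails. So the fixed point is a self-confirming plan.

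\emph{Guarantee.} Take a self-confirming plan, with approved shares $y_i$, observed rates $\hat m_i$, and value $Y$. Let $\omega\in\mathbb R^3_+$ be optimal dual prices of the three capacities in \eqref{eq:lp} at $p=\hat m$. Strong duality gives $\omega\cdot\mathbf n\le Y$. If $y_i<1$, the cap of class $i$ is slack and its price is zero. Dual feasibility then gives
\[
\omega\cdot b_i^D\ge r_i\hat m_i,\qquad \omega\cdot b_i^S(\hat m_i)\ge r_i\hat m_i .
\]
The function $p\mapsto\omega\cdot b_i^S(p)$ is affine, nondecreasing, and nonnegative at zero. It is therefore at least $r_i\min\{p,\hat m_i\}$ on $[0,1]$. For any point of \eqref{eq:hist}, Part~2 of Lemma~\ref{lem:key} now gives
\[
r_i\sum_kp_{ik}(d_{ik}+s_{ik})\le r_iy_i+\omega\cdot\sum_k\big(d_{ik}b_i^D+s_{ik}b_i^S(p_{ik})\big).
\]
The lemma excludes two boundary cases, and the inequality holds in both. If $u_i=0$, then $p_{ik}\le m_i=\hat m_i$ for all $k$. If $y_i=1$, the left side is at most $r_i$. Multiplying by $\lambda_i$ and summing gives $\Rall\le\Vhist\le Y+\omega\cdot\mathbf n\le2Y$.

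\emph{Sharpness.} Set all service rates to one and $\mathbf n=(N,1,2N)$ with $N>1$. Use any informative reviewer with $\beta^{(I)}>0$. Class~1 is all-or-nothing, with $r_1=\lambda_1=1$. Class~2 has $M\equiv1-\alpha$, $\lambda_2=N$, and
\[
r_2(1-\alpha)=(1-\varepsilon/2)\,\hat m_1(N).
\]
Maintainers never bind. At a self-confirming plan, $u_1\le N$, so $\hat m_1(u_1)\ge\hat m_1(N)$. The cap of class~1 is slack, since $\Psi_1<1$. In the program that the plan must solve, direct class-1 work therefore earns strictly more per unit of generation than any other use. Optimality forces $d_1=N$, and the value is $\Psi_1(N)$.

The stationary plan $d_1=\sqrt N$, $d_2=1-1/\sqrt N$, $s=0$ has value
\[
\Psi_1(\sqrt N)+(1-\varepsilon/2)(1-1/\sqrt N)\,\Psi_1(N).
\]
Since $\Psi_1(u)\to1-\alpha$ as $u\to\infty$, the ratio of the two values tends to $2-\varepsilon/2$. A large $N$ gives the claim.
\end{proof}

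\begin{proof}[Proof of Proposition~\ref{prop:single}]
Let $u^*$ be the total of an optimal stationary plan, and suppose that a self-confirming plan has total $u<u^*$. The zero plan never solves \eqref{eq:lp}, so $u>0$. Scale the optimal plan by $u/u^*$. By \eqref{eq:scale} and $\Psi(u)<1$, the scaled plan has slack in every capacity and in the cap of \eqref{eq:lp} at $p=\hat m(u)$. Scaling it up slightly beats the self-confirming plan in that program, a contradiction. Hence $u=u^*$, and the value is $\Vstat$.

For the second statement we use Proposition~1 of Lin and Zhang (2026) and its proof. They show that for fixed $p\in(0,1)$, under overload, informative review, $\beta^{(I)}>0$, and $J<n_g$, the solution of \eqref{eq:lp} is unique. It traverses \eqref{eq:path} with the maintainer constraint binding as $n_h$ rises to $\mu_gn_g/\mu_h$, and it is constant afterward. These hypotheses hold at every $p=\hat m(u)\le m$.

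The self-confirming plan solves that program at $p=\hat m(u^*)$, so it is unique and lies on the path. Its total $u^*$ is nondecreasing in $n_h$. Along the path, $u=\mu_g(x-\beta^{(I)}v)/\lambda$ is strictly increasing, so the plan moves in the stated order. Finally, every point of the path has $u\le1/m\le\bar u$. A nonzero point solves \eqref{eq:lp} at its own rate $\hat m(u)$ when $n_h$ equals its own maintainer load. So every such point is visited.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bassamboo A, Randhawa RS (2016) Scheduling homogeneous impatient customers. \emph{Management Science} 62(7):2129--2147.
\item Bjarnason BH, Silva A, Monperrus M (2026) On randomness in agentic evals. arXiv:2602.07150.
\item Cooper WL, Homem-de-Mello T, Kleywegt AJ (2006) Models of the spiral-down effect in revenue management. \emph{Operations Research} 54(5):968--987.
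\item Fudenberg D, Levine DK (1993) Self-confirming equilibrium. \emph{Econometrica} 61(3):523--545.
\item Guo D, Wu J, Yiu SM (2026) How many failures to allow before abandoning a task. arXiv:2604.23581.
\item Huang W-J (2026) The retry tax: Why static same-task retries can cost more per completion. arXiv:2611.29133.
\item Lin R, Zhang J (2026) When should AI review precede human approval of agent-generated code? arXiv:2603.13870.
\item Liu Y, Whitt W (2012) Stabilizing customer abandonment in many-server queues with time-varying arrivals. \emph{Operations Research} 60(6):1551--1564.
\item Lykouris T, Weng W (2024) Learning to defer in congested systems: The AI-human interplay. arXiv:2402.12237.
\item Meir S, Keidar TD, Levi N, Reuveni S, Hirshberg B (2026) More bang for the buck: Improving the inference of large language models at a fixed budget using Reset and Discard (ReD). arXiv:2601.21522.
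\item Samuel-Cahn E (1984) Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Annals of Probability} 12(4):1213--1216.
\item Vetta A (2002) Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. \emph{Proc.\ 43rd IEEE Symposium on Foundations of Computer Science}, 416--425.
\item Whitt W (2006) Fluid models for multiserver queues with abandonments. \emph{Operations Research} 54(1):37--54.
\item Zhou R, Zhang J, Peng Y (2026) Diagnosis and recovery in AI workflows with scarce expert capacity. arXiv:2611.19963.
\end{list}

\end{document}
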